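\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ts}{\theta_{\star}}

\begin{document}

\begin{center}
{\Large\textbf{Range-Preserving Unbiased Parameter Estimation of Partially Observed Diffusions at a Cost Independent of the Number of Observations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study maximum likelihood estimation for a multivariate diffusion observed with noise at $T$ times, when the drift and the diffusion coefficient both depend on the parameter. Alvarez and Jasra gave a Monte Carlo estimator of the maximizer that is unbiased and has finite variance. Its variance is not controlled in $T$, its values can lie outside the parameter space, and the tuning in their proof has infinite expected cost. We construct an estimator whose mean is exactly the global maximizer of the undiscretized likelihood, which always lies in the parameter space, and whose cost has an exponential tail. Under a localization or periodicity condition, all constants are independent of $T$. Mean square error $\varepsilon^2$ then costs $O(\varepsilon^{-2})$ however long the data record is, and this order is optimal. The coefficients are assumed bounded, elliptic, H\"older in space and analytic in the parameter. The maximum must be non-degenerate, but the likelihood may be multimodal.
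\end{abstract}

\section{Introduction}

A diffusion that is seen only through noisy measurements at discrete times is a standard model in finance, ecology and signal processing. Given $T$ observations, one would like to compute the maximizer $\ts$ of the likelihood. The transition density is unknown, the latent states must be integrated out, and the result must be optimized. Each of these steps normally introduces a bias. A random vector with mean exactly $\ts$ is useful because its error can be reduced simply by averaging independent copies, which may be produced in parallel.

Heng, Houssineau and Jasra \cite{hhj} estimated the score of such models without bias. Awadelkarim, Jasra and Ruzayqat \cite{ajr} estimated $\ts$ itself, by randomizing the discretization level and the length of a stochastic approximation run in the manner of \cite{rg}. Alvarez and Jasra \cite{aj} used diffusion bridges to allow the parameter into the diffusion coefficient. Their main theorem \cite[Theorem 4.1]{aj} states that the resulting estimator is unbiased and has finite variance. It takes as hypotheses the convergence of the stochastic approximation and a rate of convergence for the discretized bridge weights. Its constants depend on $T$. With the tuning in its proof, level $l$ costs at least $2^l$ and has probability at least of order $2^{-l/4}$, so the expected cost is infinite. Asymptotic variances of coupled recursions of this type are studied in \cite{jz}. Outside the diffusion setting, finite variance and finite expected cost were obtained for convex stochastic programs in \cite{bgp} and for functions of MCMC expectations in \cite{ww}. All these estimators divide an increment by a small probability, so nothing prevents them from returning, for example, a negative volatility. For long records, the methods of \cite{foti,ma} read only short buffered windows of the data, but they are approximate.

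Our contributions are the following.
\begin{itemize}
\item We construct an unbiased estimator of the global maximizer $\ts$ that takes its values in the parameter space and whose cost has an exponential tail.
\item We give conditions, which allow a non-compact state space, under which its variance and cost are bounded uniformly in $T$. It then reads $O(1)$ observations on average, although its mean depends on all of them.
\item We show that the resulting complexity is optimal, and that uniformity in $T$ fails when the maximum is degenerate.
\item When no bound on the cost is required, we show that uniqueness of the maximizer can replace non-degeneracy. The same argument turns the estimator of \cite{aj} into a bounded one.
\end{itemize}
We know of no earlier unbiased estimator of $\ts$ for these models that is bounded, or has exponential cost tails, or has cost and variance bounded in $T$.

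Several ingredients come from earlier work. The guiding principle is that of Bernoulli factories \cite{ko}, in particular the theorem of Nacu and Peres \cite{np} that analytic functions of an unknown probability can be simulated with exponential tails. See also \cite{huber,jt}, and \cite[Appendix A]{cr} for a similar calculus of bounded unbiased estimators. Our device for reducing the range of an estimator is a vector form of the linear Bernoulli factory, built on the path-counting estimator of \cite{gms}; a related stopping rule appears in \cite[Appendix Q]{tilt}. Randomized parametrix series are due to \cite{bk,ak}, and they are used for exact simulation in \cite{bjl}. Solving nonlinear equations by branching goes back at least to \cite{mck}. Analytic continuation of the filter, uniformly in time, was proved under mixing conditions in \cite{td}. Our forgetting estimate uses the two-copy argument of \cite{kv,dfmp}. The new step is to express both the filter and the global maximizer, exactly, through subcritical branching processes with bounded output.

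Section \ref{sec:problem} sets out the model and the notion of cost. The algorithms are described in Section \ref{sec:method}. Section \ref{sec:theory} contains the assumptions, the main theorem and its consequences. All proofs are in Appendix \ref{app}.

\section{Problem}\label{sec:problem}

\subsection{Model}

Let $\Theta=\prod_{i=1}^{d_\theta}[\underline\theta_i,\overline\theta_i]$. For $\theta\in\Theta$ the latent process in $\R^d$ solves
\begin{equation}\label{eq:sde}
dX_t=\mu_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\qquad X_0\sim\nu_\theta(x)\,dx .
\end{equation}
Put $\Sigma_\theta=\sigma_\theta\sigma_\theta^\top$. Given $X$, the observations are independent and the $k$th has density $g_\theta(\cdot|X_k)$. The data $y_1,\dots,y_T$ are fixed throughout. The likelihood and the normalized log-likelihood are
\[
p_\theta=\E_\theta\Big[\prod_{k=1}^Tg_\theta(y_k|X_k)\Big],\qquad \ell(\theta)=\frac1T\log p_\theta ,
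\]
and $\ts$ is their global maximizer on $\Theta$. We reserve $\theta$ for real parameters and write $z$ for parameters in the complex neighbourhoods
\[
\Theta_s=\{z\in\mathbb{C}^{d_\theta}:\ \underline\theta_i-s<\re z_i<\overline\theta_i+s,\ |\operatorname{Im}z_i|<s\ \text{ for all } i\},\qquad s>0 .
\]
Logarithms $\Log$ and square roots of complex numbers are principal branches.

\subsection{Parametrix Approach}

In place of a time discretization we use a series for the transition density. With $v=(t\Sigma_z(x'))^{-1}(x'-x)$, set
\begin{align*}
G_z(t,x,x')&=(2\pi t)^{-d/2}(\det\Sigma_z(x'))^{-1/2}\exp\{-\tfrac12(x'-x)^\top v\},\\
H_z(t,x,x')&=G_z(t,x,x')\Big(\mu_z(x)^\top v+\tfrac12\operatorname{Tr}\big\{[\Sigma_z(x)-\Sigma_z(x')][vv^\top-(t\Sigma_z(x'))^{-1}]\big\}\Big).
\end{align*}
With $\xi_0=x$, $\xi_{n+1}=x'$ and $s_0=t-s_1-\dots-s_n$, define
\begin{equation}\label{eq:par}
f_{z,t}(x'|x)=\sum_{n\ge0}\int_{\{s_0,\dots,s_n>0\}}\int_{\R^{nd}}G_z(s_0,\xi_0,\xi_1)\prod_{i=1}^nH_z(s_i,\xi_i,\xi_{i+1})\,d\xi_{1:n}\,ds_{1:n},
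\end{equation}
and write $f_z=f_{z,1}$. We use the following classical fact; see \cite[Chapter 1]{fr} and \cite[Proposition 1]{kkm}. If $\mu_\theta$ and $\Sigma_\theta$ are bounded and H\"older continuous and $\Sigma_\theta$ is uniformly positive definite, then \eqref{eq:sde} has a unique weak solution, and $f_{\theta,t}$ is a continuous version of its transition density.

\subsection{Cost}

We charge one unit for each of the following: an arithmetic operation, comparison or rounding; an evaluation of an elementary function or of $\Gamma$; a uniform, Gaussian or gamma variate; and an evaluation of $\mu_z$, $\Sigma_z$, $\nu_z$ or $g_z(y_k|\cdot)$ at one point. Any observation can be accessed at unit cost.

An algorithm is given $T$ and the constants that describe a class of models. We call these constants, and anything determined by them, \emph{structural}; they are listed in Theorem \ref{thm:main}. The algorithm learns about the particular model and data only through the evaluations above.

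\begin{defn}
Let $u(e)$ be a real or complex vector that depends on the model, the data and an input $e$. The family $u$ is \emph{estimable} if there are an algorithm and constants $M,s>0$, all structural, with the following property. For every model and data set in the class and every $e$, the output $U$ and the cost $N$ satisfy
\[
\E[U]=u(e),\qquad \|U\|\le M\ \text{ a.s.},\qquad \E[e^{sN}]\le2 .
\]
\end{defn}

\section{Methodology}\label{sec:method}

We describe three basic procedures and then combine them. Every call to a subroutine uses fresh random numbers.

\subsection{Basic Estimators}

\subsubsection{Confinement}

Suppose that a bounded estimator has its mean in a known closed ball or box $\mathsf A$. Algorithm \ref{alg:conf} keeps the mean and forces every output to lie within a prescribed distance of $\mathsf A$. Complex vectors are treated as real vectors of twice the dimension.

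\begin{algorithm}[ht]
\caption{Confinement}\label{alg:conf}
\begin{enumerate}
\item Input: $\mathsf A$, $\eta>0$, and a simulator of $U$ with $\|U\|\le M$ and $\E[U]\in\mathsf A$. Set $L=\max\{2,\lceil 8M/\eta\rceil\}$ and $n_0=\lceil 8(L+1)M^2/\eta^2\rceil$.
\item Generate $V_1,V_2,\dots$, each the average of $n_0$ copies of $U$. Call $V_i$ \emph{good} if $\operatorname{dist}(V_i,\mathsf A)\le\eta/2$ and \emph{bad} otherwise.
\item Start a walk at $0$. Move it by $+1$ for each good average and by $-L$ for each bad one. Stop at the first time $\tau$ at which it equals $L$.
\item Let $j$ be the number of bad averages seen, and set $w=2j/(\tau-1)$.
\item Output: $(1-w)V_{\rm good}+wV_{\rm bad}$, where $V_{\rm good}$ and $V_{\rm bad}$ are the first good and the first bad average. The second term is absent if $j=0$.
\end{enumerate}
\end{algorithm}

\subsubsection{Branching}

Algorithm \ref{alg:branch} estimates a solution of
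\begin{equation}\label{eq:fix}
u(e)=\sum_{n\ge0}\int A_n(e;e_1,\dots,e_n)\prod_{i=1}^nu(e_i)\,P(e,de_i),
\end{equation}
where $P$ is a Markov kernel and the coefficients $A_n$ have unbiased estimators.

\begin{algorithm}[ht]
\caption{Branching Estimator}\label{alg:branch}
\begin{enumerate}
\item Input: $e$. Draw $n\ge0$ with probability $\frac34 4^{-n}$, and draw $e_1,\dots,e_n$ independently from $P(e,\cdot)$.
\item Compute an unbiased estimate $\widehat A_n$ of $A_n(e;e_1,\dots,e_n)$.
\item Run this algorithm on each of $e_1,\dots,e_n$, obtaining $U_1,\dots,U_n$.
\item Output: $\frac43 4^n\widehat A_nU_1\cdots U_n$.
\end{enumerate}
\end{algorithm}

\subsubsection{Transition Density}

Let $\gamma_t$ be the centred Gaussian density with covariance $4BtI$, where $B$ is the constant in (A1) below. Algorithm \ref{alg:dens} samples one term of \eqref{eq:par}. The proposal is wider than $G_z$, and the law of the times cancels the singularity of $H_z$. Together these make the output bounded.

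\begin{algorithm}[ht]
\caption{Estimator of $f_z(x'|x)/\gamma_1(x'-x)$}\label{alg:dens}
\begin{enumerate}
\item Input: $z,x,x'$ and the H\"older exponent $\alpha$. Draw $n\ge0$ with probability $2^{-n-1}$. Draw $(s_0,\dots,s_n)$ from the Dirichlet$(1,\alpha/2,\dots,\alpha/2)$ law, with $s_0=1$ if $n=0$.
\item Set $\xi_0=x$ and $\xi_{n+1}=x'$. For $1\le i\le n$, let $\xi_i$ be the position at time $s_0+\dots+s_{i-1}$ of a Brownian bridge from $x$ to $x'$ on $[0,1]$ with diffusion matrix $4BI$.
\item Output:
\[
\frac{2^{n+1}\Gamma(\alpha/2)^n}{\Gamma(1+n\alpha/2)}\;\frac{G_z(s_0,\xi_0,\xi_1)}{\gamma_{s_0}(\xi_1-\xi_0)}\;\prod_{i=1}^n\frac{s_i^{1-\alpha/2}H_z(s_i,\xi_i,\xi_{i+1})}{\gamma_{s_i}(\xi_{i+1}-\xi_i)} .
\]
\end{enumerate}
\end{algorithm}

\subsection{Final Approach}

The first task is to estimate $\ell(z)$ without reading the whole record. We cut the data into blocks of a fixed length, long enough for the kernel of each block to be close to rank one. The filter at the end of a block then differs by a small correction from a filter that uses that block alone. The corrections satisfy an equation of the form \eqref{eq:fix}, in which $P$ moves one block into the past. A bound on the true coefficients of this equation is not enough for Algorithm \ref{alg:branch}, which needs a bound on their estimates. Confinement turns the first kind of bound into the second.

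The second task is to maximize. A random pilot estimate would fall near the wrong mode with positive probability, and this would cause a bias. We expand around a deterministic point instead, namely
\begin{equation}\label{eq:gibbs}
\vartheta=\frac{\int_\Theta\theta\,e^{\beta F(\theta)}\,d\theta}{\int_\Theta e^{\beta F(\theta)}\,d\theta},
\end{equation}
where $F$ is the objective function and $\beta$ is a large constant. This point is unknown, but it is estimable and it is certain to be close to $\ts$. The remainder $\ts-\vartheta$ is a fixed point of
\begin{equation}\label{eq:newton}
\Phi(v)=v-[\nabla^2F(\vartheta)]^{-1}\nabla F(\vartheta+v),
\end{equation}
which gives a second equation of the form \eqref{eq:fix}. Algorithm \ref{alg:final} summarizes the method. Its constants are chosen in the lemmas that it cites.

\begin{algorithm}[ht]
\caption{Range-Preserving Unbiased Estimator of $\ts$}\label{alg:final}
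\begin{enumerate}
\item Subroutine for $F(z)=\ell(z)$: choose a block uniformly and estimate its term in \eqref{eq:ell}, using Algorithms \ref{alg:conf}--\ref{alg:dens} (Lemma \ref{lem:ell}). For fixed $T$ one may instead take $F(z)=p_z$ (Appendix \ref{app:main}).
\item Subroutine for $\vartheta$: estimate \eqref{eq:gibbs} by randomized power series (Lemma \ref{lem:fun}).
\item Subroutine for $\ts-\vartheta$: apply Algorithm \ref{alg:branch} to the Taylor series of \eqref{eq:newton} (Lemma \ref{lem:max}).
\item Let $U$ be the real part of the sum of the outputs of 2.\ and 3. Apply Algorithm \ref{alg:conf} to $U$ with $\mathsf A=\prod_i[\underline\theta_i+r,\overline\theta_i-r]$ and $\eta=r/2$, where $r$ is as in (A3). Return the result $\widehat\theta_\star$.
\end{enumerate}
\end{algorithm}

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

Fix $r,\alpha\in(0,1]$, $B\ge1$ and $\kappa>0$. Let $\lambda(x)\propto(1+\|x\|^2)^{-(d+1)/2}$ be the Cauchy density on $\R^d$. All functions are jointly measurable. The inequalities below are required for all $z\in\Theta_r$, $\theta\in\Theta$, $x,x'\in\R^d$ and $1\le k\le T$.

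\begin{itemize}
\item[\textbf{(A1)}] For each $x$, $\mu_\theta(x)$ and $\Sigma_\theta(x)$ extend holomorphically to $\Theta_r$. Moreover $\Sigma_\theta(x)\succeq B^{-1}I$ and
\[
\|\mu_z(x)\|+\|\Sigma_z(x)\|\le B,\qquad \|\mu_z(x)-\mu_z(x')\|+\|\Sigma_z(x)-\Sigma_z(x')\|\le B\|x-x'\|^\alpha .
\]
\item[\textbf{(A2)}] For each $x$ and $k$, $g_\theta(y_k|x)$ and $\nu_\theta(x)$ extend holomorphically to $\Theta_r$, with $|g_z(y_k|x)|\le B$ and $|\nu_z(x)|\le B\lambda(x)$.
\item[\textbf{(A3)}] The point $\ts$ is at distance at least $r$ from the boundary of $\Theta$, $p_{\ts}>0$, and
\[
\ell(\ts)-\ell(\theta)\ge\kappa\|\theta-\ts\|^2 .
\]
\item[\textbf{(A4)}] One of the following holds, and it is known which.
\begin{itemize}
\item[(a)] There are a positive non-increasing function $\psi$ and points $\zeta_1,\dots,\zeta_T\in\R^d$, each available at unit cost, such that, with $\zeta_0=0$,
\[
\|\zeta_k-\zeta_{k-1}\|\le B,\qquad |g_z(y_k|x)|\le B\lambda(x-\zeta_k),\qquad g_\theta(y_k|x)\ge\psi(\|x-\zeta_k\|).
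\]
\item[(b)] The functions $\mu_z$, $\Sigma_z$ and $g_z(y_k|\cdot)$ are $\mathbb Z^d$-periodic, and $g_\theta(y_k|x)\ge B^{-1}$.
\end{itemize}
\end{itemize}

\subsubsection{Discussion of Assumptions}

The assumptions concern the model and the data only. None refers to a discretization, to importance weights or to the convergence of an algorithm. They neither imply nor follow from those of \cite{aj}. We ask for less smoothness in $x$, but we need bounded coefficients and analytic dependence on the parameter. A drift of linear growth is therefore not covered.

For a single model and data set, (A3) holds for some $r$ and $\kappa$ exactly when the global maximizer is unique and interior and the Hessian there is negative definite. Other local maxima are allowed. Now let $T$ grow, with (A1), (A2) and (A4) in force. By Lemma \ref{lem:ell}, the functions $\ell$ are holomorphic and uniformly bounded on a fixed neighbourhood of $\Theta$. If they converge pointwise on $\Theta$, then they converge with all their derivatives, by Montel's theorem and the identity theorem. So (A3) holds for all large $T$, with fixed constants, whenever the limit has a unique, interior, non-degenerate maximizer.

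Assumption (A4) is used only for uniformity in $T$. Case (b) is a diffusion on a torus. Case (a) covers additive Gaussian or Student noise with an unknown scale bounded away from zero. There $\zeta_k=y_k$, and the condition on the data is that their increments are bounded by $B$; the data themselves need not stay in a compact set. We make no claim of uniformity for records with unbounded increments.

\subsection{Main Result}

The following theorem is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Fix $d,\Theta,r,\alpha,B,\kappa$ and $\psi$. There are an algorithm and a constant $c>0$, depending only on these, with the following property. For every $T\ge1$ and every model and data set satisfying (A1--4), the output $\widehat\theta_\star$ and the cost $N$ satisfy
\begin{equation}\label{eq:main}
\E[\widehat\theta_\star]=\ts,\qquad \widehat\theta_\star\in\Theta\ \text{ a.s.},\qquad \PP(N>n)\le2e^{-cn}\ \text{ for all }n\ge0 .
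\end{equation}
\item[(ii)] Under (A1--3) alone, \eqref{eq:main} holds with an algorithm and a constant $c>0$ depending only on $d,\Theta,r,\alpha,B,\kappa$, on $T$ and on a positive lower bound for $p_{\ts}$.
\end{enumerate}
\end{theorem}

\subsection{Implication of Main Result}

Let $\widehat\theta_M$ be the average of $M$ independent copies of $\widehat\theta_\star$. It is unbiased and lies in $\Theta$. Its $i$th coordinate has variance at most $(\overline\theta_i-\underline\theta_i)^2/(4M)$, and Hoeffding's inequality gives
\[
\PP\big(|\widehat\theta_M^{\,i}-\ts^i|\ge\varepsilon\big)\le2\exp\big\{-2M\varepsilon^2/(\overline\theta_i-\underline\theta_i)^2\big\}.
\]
This yields confidence intervals for $\ts$ that hold for every $M$ and contain no unknown constant. Under (A1--4), mean square error $\varepsilon^2$ has expected cost $O(\varepsilon^{-2})$, uniformly in $T$. If the copies run on separate processors, the slowest finishes in expected time $O(\log M)$. In particular, $O(T)$ work and $O(\log T)$ parallel time bring the Monte Carlo error down to the statistical scale $T^{-1/2}$.

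The next result shows that the order $\varepsilon^{-2}$ cannot be improved uniformly in $T$, and that the curvature in (A3) cannot be dropped from part (i). We say that an algorithm \emph{reads} $y_k$ if it makes an evaluation that involves $y_k$.

\begin{prop}\label{prop:lower}
\begin{enumerate}
\item[(i)] There is a class satisfying (A1--4) with fixed constants for which the following holds. If $T^{-1/2}\le\varepsilon\le1/60$, then any algorithm, biased or not, with mean square error at most $\varepsilon^2$ on the class reads on average at least $\varepsilon^{-2}/30000$ observations of some record of length $T$.
\item[(ii)] There is a class satisfying (A1), (A2) and (A4) with fixed constants, with $\ell$ strictly concave and $\ts$ at distance at least $1/2$ from the boundary, for which the following holds. If $T\ge16$ is even, then any $\Theta$-valued estimator that is unbiased on the class reads on average at least $(T/2)^{2/3}$ observations of some record of length $T$.
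\end{enumerate}
\end{prop}

Curvature is needed only for the bound on the cost.

\begin{prop}\label{prop:weak}
Let $\ts$ be at distance at least $r$ from the boundary of $\Theta$. A $\Theta$-valued estimator with mean $\ts$ can be simulated in almost surely finite time in each of the following cases.
\begin{enumerate}
\item[(i)] One can simulate random vectors $D_1,D_2,\dots$ with $\sum_i\E[D_i]=\ts$, and one is given positive numbers $M_i,b_i$ with $\|D_i\|\le M_i$, $\|\E[D_i]\|\le b_i$ and $\sum_ib_i<\infty$.
\item[(ii)] (A1--2) hold and $\ts$ is the unique maximizer of $p_\theta$.
\end{enumerate}
\end{prop}

Case (i) applies whenever the hypotheses and the conclusion of \cite[Theorem 4.1]{aj} hold, with $\Theta$ replaced by any box around $\ts$. Take for $D_i$ the increments of that estimator, indexed by level and run length. Each is bounded, by the gradient bound assumed there. Their means are absolutely summable because the estimator is integrable. Hence there is a choice of the tuning sequence $(b_i)$ for which finite variance improves to boundedness.

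Theorem \ref{thm:main} is a statement about complexity. The algorithm must be given the structural constants, and the nested calls make the constant $c$ from our proof extremely small. We have not implemented the method, and we do not claim that it is faster than that of \cite{aj} at practical sample sizes.

\appendix
\section{Mathematical Results}\label{app}

\subsection{Structure}

Appendix \ref{app:calc} analyses Algorithms \ref{alg:conf} and \ref{alg:branch} and lists the operations that preserve estimability. Appendix \ref{app:dens} treats the transition density, Appendix \ref{app:ell} the log-likelihood and Appendix \ref{app:max} the maximization. The theorem is proved in Appendix \ref{app:main} and the two propositions in Appendix \ref{app:props}. All constants are structural. The symbols $C$ and $c$ denote positive constants whose values may change.

\subsection{Results for Algorithms \ref{alg:conf} and \ref{alg:branch}}\label{app:calc}

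Call a cost $N$ \emph{light} if $\E[e^{sN}]\le2$ for a structural $s>0$, uniformly over inputs. By Jensen's inequality, any structural bound may replace $2$, and $\E[e^{tN}]\le2^{t/s}$ for $0\le t\le s$.

\begin{lem}\label{lem:alg}
\begin{enumerate}
\item[(i)] Suppose that a procedure consists of $n^*$ calls, possibly chosen adaptively, to a fixed finite list of subroutines with light cost, and that $\PP(n^*\ge n)\le Ce^{-cn}$. Then its cost is light.
\item[(ii)] Sums and products of a bounded number of estimable families are estimable. So are complex conjugates, and integrals against probability measures that can be sampled at bounded cost.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $N_i$ be the cost of the $i$th call, with $N_i=0$ if it is not made. Conditioning successively gives $\E[e^{2t(N_1+\dots+N_n)}]\le2^{2tn/s}$ for $2t\le s$. By the Cauchy--Schwarz inequality,
\[
\E\big[e^{t(N_1+\dots+N_{n^*})}\big]\le\sum_n\PP(n^*=n)^{1/2}\,2^{tn/s}.
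\]
This has a structural bound when $t$ is small.

(ii) Add, multiply or conjugate independent estimates. For an integral, sample the variable of integration and estimate the integrand there.
\end{proof}

\begin{lem}\label{lem:conf}
Algorithm \ref{alg:conf} stops almost surely, and $\tau$ has an exponential tail that depends only on $L$. The output has mean $\E[U]$ and lies within distance $\eta$ of $\mathsf A$.
\end{lem}

\begin{proof}
Let $p$ be the probability that an average is bad. Chebyshev's inequality gives $p\le4M^2/(n_0\eta^2)\le1/(2(L+1))$. The steps of the walk $S_n$ are therefore bounded, with mean $1-(L+1)p\ge1/2$. The walk cannot jump over $L$, so $\PP(\tau>n)\le\PP(S_n<L)$. This decays exponentially by Hoeffding's inequality.

At the stopping time, $\tau=L+(L+1)j$. Hence $0\le w\le2/(L+1)$, and the output is within $4M/(L+1)\le\eta/2$ of $V_{\rm good}$. It is therefore within $\eta$ of $\mathsf A$.

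We next show that $\E[w]=p$. This is clear if $p=0$, so let $p>0$. The hitting time theorem \cite{hk} states that a walk from $0$ with i.i.d.\ integer steps at most $1$ first reaches $k\ge1$ at time $n$ with probability $(k/n)\PP(S_n=k)$. After a bad first step the walk has to climb $2L$. So, for $j\ge1$ and $n=L+(L+1)j$,
\[
\PP(\tau=n)=\frac Ln\binom njp^j(1-p)^{n-j},\qquad
\PP(V_1\text{ bad},\,\tau=n)=\frac{2L}{n-1}\binom{n-1}{j-1}p^j(1-p)^{n-j}.
\]
The ratio of the second to the first is $2j/(n-1)$. When $j=0$, $V_1$ is good. Thus $w=\PP(V_1\text{ bad}\,|\,\tau)$ and $\E[w]=p$.

Finally, condition on the sequence of labels good and bad. This determines $w$, and each $V_i$ then has the law of $V_1$ given its label. The mean of the output is therefore
\[
(1-p)\,\E[V_1\,|\,\text{good}]+p\,\E[V_1\,|\,\text{bad}]=\E[U].\qedhere
\]
\end{proof}

We use Lemmata \ref{lem:alg}(i) and \ref{lem:conf} mostly in the following form, which we call \emph{confinement}. If $u$ is estimable, $|u|\le R$, and $R'>R$ are structural, then $u$ has an unbiased estimator with light cost that is bounded by $R'$. The bound on the original estimator affects only the cost.

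\begin{lem}\label{lem:fun}
Let $u$ be a scalar estimable family, and let $\delta,s>0$ be structural.
\begin{enumerate}
\item[(i)] The family $e^u$ is estimable. If $\re u\ge\delta$ throughout, then $\Log u$ is estimable. If $|u|\ge\delta$ throughout, then $1/u$ is estimable.
\item[(ii)] Let $F$ be holomorphic and estimable on $\Theta_s$, and let $\vartheta\in\Theta$ be estimable. Then the partial derivatives of $F$ of order at most two at $\vartheta+v$ are estimable, for inputs $v$ with $\max_i|v_i|\le s/4$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\sum_nh_nx^n$ be the power series of $e^x$ or of $\Log(1-x)$. Suppose that $|u|\le R_0$, and that $R_0<R_1<R_2$ are below the radius of convergence. By confinement, $u$ has independent estimates $U_i$ with $|U_i|\le R_1$. Put $t=R_1/R_2$, draw $n$ with probability $(1-t)t^n$, and return $h_nU_1\cdots U_n/((1-t)t^n)$. This is bounded by $\sup_n|h_n|R_2^n/(1-t)$, has mean $\sum_nh_nu^n$ and has light cost. In particular $e^u$ is estimable.

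If $\re u\ge\delta$ and $|u|\le M$, put $R=M^2/\delta$. Then $|1-u/R|^2\le1-\delta^2/M^2$, so the argument applies to $\Log u=\log R+\Log(1-(1-u/R))$. Lastly, $1/u=\bar u\exp(-\Log(u\bar u))$.

(ii) Let $\mathcal C$ be the product of the boundaries of the rectangles that define $\Theta_{s/2}$. For a multi-index $k$, Cauchy's formula reads
\[
\partial^kF(\vartheta+v)=\frac{k!}{(2\pi\mathrm i)^{d_\theta}}\oint_{\mathcal C}F(z)\prod_{i}(z_i-\vartheta_i-v_i)^{-k_i-1}\,dz .
\]
On $\mathcal C$ we have $|z_i-\vartheta_i-v_i|\ge s/4$. Sample $z$ uniformly on $\mathcal C$ and apply (i) and Lemma \ref{lem:alg}(ii).
\end{proof}

\begin{lem}\label{lem:branch}
Let $\rho>0$ be structural, and let $u$ satisfy \eqref{eq:fix} and $|u|\le\rho$. Suppose that $P$ can be sampled at bounded cost, that $\widehat A_n$ is computed with at most $C(n+1)$ calls to a fixed finite list of subroutines with light cost, and that
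\begin{equation}\label{eq:small}
|\widehat A_n|\le\frac\rho2\,(4\rho)^{-n}\qquad\text{for all }n\ge0 .
\end{equation}
Then $u$ is estimable, by Algorithm \ref{alg:branch}.
\end{lem}

\begin{proof}
The recursive calls form a Galton--Watson tree with mean offspring $1/3$, so the tree is finite. By \eqref{eq:small} and induction from the leaves, every output has modulus at most $\rho$. The subtrees of the root are conditionally independent, so the mean $\tilde u(e)$ of the output also satisfies \eqref{eq:fix}. Subtracting the two equations gives
\[
\|u-\tilde u\|_\infty\le\sum_{n\ge1}\frac\rho2(4\rho)^{-n}\,n\rho^{n-1}\|u-\tilde u\|_\infty=\frac29\|u-\tilde u\|_\infty .
\]
Hence $\tilde u=u$.

Let $N_0$ be the cost at the root, excluding the recursive calls, and let $n$ be its number of children. The cost $N_0$ is light by Lemma \ref{lem:alg}(i). Since $\E[2^{3n/2}]^{2/3}<1.9$, H\"older's inequality gives a structural $s>0$ with $\E[e^{sN_0}2^n]\le2$ for every input. Let $N^{(k)}$ be the cost of the first $k$ generations, so that $N^{(0)}=0$. If $\E[e^{sN^{(k)}}]\le2$ for every input, then conditioning on the root gives $\E[e^{sN^{(k+1)}}]\le\E[e^{sN_0}2^n]\le2$. Induction and monotone convergence show that the total cost is light.
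\end{proof}

\subsection{Results for Algorithm \ref{alg:dens}}\label{app:dens}

\begin{lem}\label{lem:dens}
Assume (A1). There is $r_1\in(0,r/2]$ such that $f_z(x'|x)$ is holomorphic in $z\in\Theta_{r_1}$ and the family $f_z(x'|x)/\gamma_1(x'-x)$ is estimable there. For every $R>0$ there is $c(R)>0$ such that $f_\theta(x'|x)\ge c(R)$ whenever $\theta\in\Theta$ and $\|x-x'\|\le R$.
\end{lem}

\begin{proof}
By Cauchy's estimates, $\Sigma_z(x)$ is Lipschitz in $z\in\Theta_{r/2}$, uniformly in $x$. On $\Theta$ we have $B^{-1}I\preceq\Sigma_\theta\preceq BI$. So, for $r_1$ small and $z\in\Theta_{r_1}$,
\[
\re\Sigma_z^{-1}\succeq(2B)^{-1}I,\qquad\|\Sigma_z^{-1}\|\le2B,\qquad\re\det\Sigma_z\ge B^{-d}/2 .
\]
Thus $G_z$ and $H_z$ are holomorphic in $z$, and $|G_z|\le Ct^{-d/2}\exp\{-\|x'-x\|^2/(4Bt)\}$. For $t\le1$, (A1) bounds the factor multiplying $G_z$ in the definition of $H_z$ by $Ct^{\alpha/2-1}(1+\|x'-x\|/\sqrt t)^3$. The exponent of $\gamma_t$ is $-\|x'-x\|^2/(8Bt)$, so
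\begin{equation}\label{eq:GH}
|G_z(t,x,x')|\le C\gamma_t(x'-x),\qquad|H_z(t,x,x')|\le Ct^{\alpha/2-1}\gamma_t(x'-x).
\end{equation}
By Gaussian convolution and Dirichlet's integral, the $n$th term of \eqref{eq:par} is dominated by
\begin{equation}\label{eq:term}
\frac{C^{n+1}\Gamma(\alpha/2)^n}{\Gamma(1+n\alpha/2)}\,t^{n\alpha/2}\,\gamma_t(x'-x).
\end{equation}
These bounds are summable and do not depend on $z$, so $f_z$ is holomorphic.

In Algorithm \ref{alg:dens}, given $n$, the variables $(s_{1:n},\xi_{1:n})$ have density
\[
\frac{\Gamma(1+n\alpha/2)}{\Gamma(\alpha/2)^n}\prod_{i=1}^ns_i^{\alpha/2-1}\cdot\frac{\prod_{i=0}^n\gamma_{s_i}(\xi_{i+1}-\xi_i)}{\gamma_1(x'-x)} .
\]
The output therefore has mean $f_z(x'|x)/\gamma_1(x'-x)$. By \eqref{eq:GH} it is bounded by $\sup_n(2C)^{n+1}\Gamma(\alpha/2)^n/\Gamma(1+n\alpha/2)<\infty$. Its cost is $O(n+1)$, which is light.

For the lower bound, let $\theta\in\Theta$ and $\|x-x'\|\le\sqrt t$. Then $G_\theta\ge ct^{-d/2}$, while by \eqref{eq:term} the terms with $n\ge1$ total at most $Ct^{\alpha/2-d/2}$ in modulus. So there is $t_0>0$ with $f_{\theta,t}(x'|x)\ge ct^{-d/2}/2$ for $t\le t_0$. Now let $\|x-x'\|\le R$, and fix an integer $n\ge\max\{1/t_0,9R^2\}$. Apply the Chapman--Kolmogorov equation with $n$ steps of length $1/n$, restricting the $i$th intermediate point to the ball of radius $1/(3\sqrt n)$ about $x+i(x'-x)/n$. Consecutive points are then within $1/\sqrt n$ of each other, and the bound follows.
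\end{proof}

\subsection{Results Associated to the Log-Likelihood}\label{app:ell}

Throughout this subsection we assume (A1), (A2) and (A4). No constant depends on $T$.

\begin{lem}\label{lem:ker}
There are probability measures $\lambda_0,\dots,\lambda_T$, which can be sampled at bounded cost, and an estimable family $q_{z,k}(x,x')$, holomorphic in $z\in\Theta_{r_1}$ and bounded by a constant $b\ge2$, with the following properties.
\begin{enumerate}
\item[(i)] For $\theta\in\Theta$ we have $q_{\theta,k}\ge0$ and $p_\theta=\int\prod_{k=1}^Tq_{\theta,k}(x_{k-1},x_k)\prod_{k=0}^T\lambda_k(dx_k)$.
\item[(ii)] For each $\eta\in(0,1/2]$ there are $a_\eta\in(0,1]$ and sets $\mathsf C_k^\eta\supseteq\mathsf C_k^{1/2}$ such that $\lambda_k(\mathsf C_k^\eta)\ge1-\eta$ and $q_{\theta,k}\ge a_\eta$ on $\mathsf C_{k-1}^\eta\times\mathsf C_k^\eta$ for all $\theta\in\Theta$.
\end{enumerate}
\end{lem}

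\begin{proof}
In case (a), put $\lambda_k(dx)=\lambda(x-\zeta_k)\,dx$, $\tilde f_z=f_z$ and $\tilde g_{z,k}(x)=g_z(y_k|x)/\lambda(x-\zeta_k)$.

In case (b), let $\lambda_k$ be uniform on $[0,1)^d$. Put $\tilde g_{z,k}=g_z(y_k|\cdot)$ and $\tilde f_z(x'|x)=\sum_{n\in\mathbb Z^d}f_z(x'+n|\{x\})$, where $\{x\}$ is the fractional part of $x$. For real parameters this is the transition density of $X$ modulo $\mathbb Z^d$. It is estimable by Lemma \ref{lem:dens}: draw $n$ with probability $\prod_i\frac132^{-|n_i|}$, and note that $\gamma_1(x'+n-\{x\})$ divided by this probability is bounded.

In both cases set
\[
q_{z,1}(x,x')=\tilde g_{z,1}(x')\int\frac{\nu_z(\xi)}{\lambda(\xi)}\tilde f_z(x'|\xi)\,\lambda(\xi)\,d\xi,\qquad
q_{z,k}(x,x')=\tilde g_{z,k}(x')\tilde f_z(x'|x)\quad(k\ge2).
\]
These kernels are holomorphic and estimable by Lemmata \ref{lem:alg} and \ref{lem:dens}, and (i) holds by the Markov property.

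For (ii), take $\mathsf C_k^\eta=[0,1)^d$ in case (b). In case (a), take the ball about $\zeta_k$ of $\lambda_k$-measure $1-\eta$. The lower bound follows from (A4) and Lemma \ref{lem:dens}. For $k=1$ in case (a), we also use that $\nu_\theta\le B\lambda$ gives mass at least $1/2$ to a fixed ball about $\zeta_0=0$.
\end{proof}

We now drop the parameter from the notation. For $0\le i<j\le T$ define
\[
Q_{i,j}(x_i,x_j)=\int\prod_{k=i+1}^jq_k(x_{k-1},x_k)\prod_{k=i+1}^{j-1}\lambda_k(dx_k),\qquad Z_{i,j}=\iint Q_{i,j}\,d\lambda_i\,d\lambda_j ,
\]
\[
h^-_{i,j}(x)=\frac{\int Q_{i,j}(x,x')\lambda_j(dx')}{Z_{i,j}},\qquad h^+_{i,j}(x')=\frac{\int Q_{i,j}(x,x')\lambda_i(dx)}{Z_{i,j}} ,
\]
and set $Z_{i,i}=h_{i,i}^\pm=1$. Put $c_0=a_{1/2}/2$. Restricting every $x_k$ to $\mathsf C_k^{1/2}$ shows that, for real parameters,
\begin{equation}\label{eq:Zlow}
Z_{i,j}\ge c_0^{\,j-i}/2 .
\end{equation}

\begin{lem}\label{lem:forget}
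There are $K\ge1$ and $\varrho\in(0,1)$ such that, for all $\theta\in\Theta$, $i<j$ and $x,x'$:
\begin{enumerate}
\item[(i)] $Q_{i,j}(x,x')\le KZ_{i,j}$, and hence $h^\pm_{i,j}\le K$;
\item[(ii)] $\int h^+_{i,j}h^-_{j,k}\,d\lambda_j\ge1/K$ for $j<k\le T$;
\item[(iii)] $|Q_{i,j}(x,x')/Z_{i,j}-h^-_{i,j}(x)h^+_{i,j}(x')|\le K\varrho^{\,j-i}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We first show that $Z_{i,j}\le CZ_{i,j+1}$ for $i\le j<T$. Fix $\eta$ with $b\eta\le c_0/2$. For $i\le k\le j$, let $Y_k$ be the part of the integral $Z_{i,k}$ on which $x_k\in\mathsf C_k^\eta$. Split $Z_{i,j}$ according to the last $k$ with $x_k\in\mathsf C_k^\eta$, if there is one. This gives
\[
Z_{i,j}\le\sum_{k=i}^jY_k(b\eta)^{j-k}+(b\eta)^{j-i}.
\]
On the other hand, restricting $x_{k+1},\dots,x_{j+1}$ to the sets $\mathsf C^{1/2}$ gives $Z_{i,j+1}\ge Y_k(a_\eta/2)c_0^{\,j-k}$. Together with \eqref{eq:Zlow}, this yields
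\[
Z_{i,j}\le(4/a_\eta+2/c_0)\,Z_{i,j+1}.
\]
The properties of $q_k$ used here are symmetric under time reversal, so also $Z_{i,j}\le CZ_{i-1,j}$. For $j-i\ge2$ we conclude that $Q_{i,j}\le b^2Z_{i+1,j-1}\le b^2C^2Z_{i,j}$. For $j=i+1$ we use $Q_{i,j}\le b$ and \eqref{eq:Zlow}. This proves (i) with some constant $K_0\ge1$.

(ii) Take $\eta=1/(2K_0)$. The probability density $h^+_{i,j-1}$ is at most $K_0$, so it gives mass at least $1/2$ to $\mathsf C^\eta_{j-1}$. We have $Z_{i,j}\le bZ_{i,j-1}$ and
\[
h^+_{i,j}(x')=\frac{Z_{i,j-1}}{Z_{i,j}}\int h^+_{i,j-1}(x)q_j(x,x')\lambda_{j-1}(dx).
\]
Therefore $h^+_{i,j}\ge a_\eta/(2b)$ on $\mathsf C_j^\eta$. By symmetry the same holds for $h^-_{j,k}$. The integral in (ii) is thus at least $a_\eta^2/(8b^2)$.

(iii) Put $n=j-i$. Now fix $\eta$ with $2b^2(2\eta)^{1/4}\le c_0^2/2$, and write $a=a_\eta$. On pairs $\mathbf x=(x,\bar x)$ and $\mathbf x'=(x',\bar x')$, with reference measures $\lambda_k\otimes\lambda_k$, decompose
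\[
q_k(x,x')q_k(\bar x,\bar x')=S_k(\mathbf x,\mathbf x')+R_k(\mathbf x,\mathbf x'),\qquad
S_k=a^2\,\mathbf 1\{x,\bar x\in\mathsf C^\eta_{k-1},\ x',\bar x'\in\mathsf C_k^\eta\}.
\]
Then $0\le R_k\le q_k\otimes q_k$, and $R_k\le(1-a^2/b^2)\,q_k\otimes q_k$ wherever $S_k>0$. Expanding according to the first factor $S_k$, and writing products for compositions of kernels, we get
\[
Q_{i,j}\otimes Q_{i,j}=R+\sum_{k=i+1}^jR_{i+1}\cdots R_{k-1}S_k\,(Q_{k,j}\otimes Q_{k,j}),\qquad R=R_{i+1}\cdots R_j ,
\]
where the last factor is absent when $k=j$. The kernel $S_k$ is unchanged when the two components of its second argument are exchanged. The kernel $Q_{k,j}\otimes Q_{k,j}$ is unchanged when the components of both arguments are exchanged. So every term of the sum is symmetric in $(x',\bar x')$, and
\begin{equation}\label{eq:det}
|Q_{i,j}(x,x')Q_{i,j}(\bar x,\bar x')-Q_{i,j}(x,\bar x')Q_{i,j}(\bar x,x')|\le\sup R .
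\end{equation}

In the integral defining $R$, call an index $k$ with $i<k<j$ \emph{exceptional} if $x_k$ or $\bar x_k$ lies outside $\mathsf C_k^\eta$. On a path with at most $n/4$ exceptional indices, $S_k>0$ for at least $n/2-2$ values of $k$. By (i), such paths contribute at most $(1-a^2/b^2)^{n/2-2}K_0^2Z_{i,j}^2$. The remaining paths have reference measure at most $2^n(2\eta)^{n/4}$. By the choice of $\eta$ and \eqref{eq:Zlow}, they contribute at most
\[
b^{2n}2^n(2\eta)^{n/4}\le(c_0^2/2)^n\le4\cdot2^{-n}Z_{i,j}^2 .
\]
Hence $\sup R\le C\varrho^nZ_{i,j}^2$ for some $\varrho<1$. Integrating the difference in \eqref{eq:det} over $\bar x$ and $\bar x'$ and dividing by $Z_{i,j}^2$ proves (iii).
\end{proof}

\begin{lem}\label{lem:ell}
There is $r_2>0$ such that $\ell$ extends holomorphically to $\Theta_{r_2}$ and is estimable there. Neither $r_2$ nor the constants of the estimator depend on $T$.
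\end{lem}

\begin{proof}
\emph{Blocks.} With $K$ and $\varrho$ from Lemma \ref{lem:forget}, set
\[
M=2K,\qquad\rho=\frac1{8M^2},\qquad\epsilon=\frac{\rho^2}2 ,
\]
and then choose $m\ge1$ with $K\varrho^m\le\epsilon$. Note that $M$ does not depend on $m$. Suppose first that $T\ge m$. Put $J=\lfloor T/m\rfloor$, $t_j=jm$ for $0\le j<J$, and $t_J=T$. Every block $[t_{j-1},t_j]$ has length in $[m,2m)$. Write $Q_j,Z_j,h_j^\pm$ for the quantities of this block, set $h_0^+=1$, and define
\[
E_j(x,x')=\frac{Q_j(x,x')}{Z_j}-h_j^-(x)h_j^+(x'),\qquad I_j=\langle h_{j-1}^+,h_j^-\rangle .
\]
Here and below, $\langle\cdot,\cdot\rangle$ is the integral of the product against $\lambda_{t_{j-1}}$, without conjugation.

The function $z\mapsto Q_j(x,x')$ is holomorphic and bounded by $b^{2m}$ on $\Theta_{r_1}$. It is therefore Lipschitz on $\Theta_{r_1/2}$, uniformly in $j,x,x'$. By \eqref{eq:Zlow} and Lemma \ref{lem:forget}, there is $r_2>0$ such that on $\Theta_{r_2}$
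\begin{equation}\label{eq:cplx}
\re Z_j\ge c_0^{2m}/4,\qquad|h_j^\pm|\le M,\qquad\re I_j\ge1/M,\qquad|E_j|\le2\epsilon .
\end{equation}
Put
\[
\tilde h_j=h_j^-/I_j,\qquad\tilde E_j=E_j/I_j,\qquad w_j(x')=\langle h^+_{j-1},\tilde E_j(\cdot,x')\rangle .
\]
The kernel $Q_j$ is an integral of a product of fewer than $2m$ kernels $q_k$. Hence all these families are holomorphic, and they are estimable by \eqref{eq:cplx} and Lemmata \ref{lem:alg} and \ref{lem:fun}. They satisfy
\begin{equation}\label{eq:coef}
|\tilde h_j|\le M^2,\qquad|\tilde E_j|\le2\epsilon M^2,\qquad|w_j|\le2\epsilon M^2 .
\end{equation}

\emph{The correction to the filter.} For $z\in\Theta_{r_2}$ define $\varphi_0=0$ and
\begin{equation}\label{eq:phi}
\varphi_j(x')=\frac{w_j(x')+\langle\varphi_{j-1},\tilde E_j(\cdot,x')\rangle}{1+\langle\varphi_{j-1},\tilde h_j\rangle}.
\end{equation}
If $|\varphi_{j-1}|\le\rho$, then $|\langle\varphi_{j-1},\tilde h_j\rangle|\le1/8$ and the numerator has modulus at most $4\epsilon M^2=\rho/4$. By induction, every $\varphi_j$ is well defined, holomorphic in $z$ and bounded by $\rho$.

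For a real parameter, let $\pi_j=h^+_{0,t_j}$, which is the density of the filter. Then
\[
\langle\pi_{j-1},Q_j(\cdot,x')\rangle=\frac{Z_{0,t_j}}{Z_{0,t_{j-1}}}\,\pi_j(x').
\]
Integrating over $x'$, and then substituting $Q_j=Z_j(h_j^-\otimes h_j^++E_j)$, gives
\[
\frac{Z_{0,t_j}}{Z_{0,t_{j-1}}}=Z_j\langle\pi_{j-1},h_j^-\rangle,\qquad
\pi_j(x')=h_j^+(x')+\frac{\langle\pi_{j-1},E_j(\cdot,x')\rangle}{\langle\pi_{j-1},h_j^-\rangle}.
\]
Comparison with \eqref{eq:phi} shows by induction that $\pi_j=h_j^++\varphi_j$. Since $p_\theta=Z_{0,T}$, we obtain on $\Theta$
\begin{equation}\label{eq:ell}
\ell=\frac1T\sum_{j=1}^J\Big\{\Log Z_j+\Log I_j+\Log\big(1+\langle\varphi_{j-1},\tilde h_j\rangle\big)\Big\}.
\end{equation}
The right side is holomorphic on $\Theta_{r_2}$ and defines the extension.

\emph{Estimation.} Expand the denominator of \eqref{eq:phi} as a geometric series. The function $u(j,x')=\varphi_j(x')$ then satisfies \eqref{eq:fix}. For $j\ge1$, the kernel $P$ sends $(j,x')$ to $(j-1,x)$ with $x\sim\lambda_{t_{j-1}}$, and
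\[
A_n=(-1)^n\Big\{w_j(x')\prod_{i=1}^n\tilde h_j(x_i)-\mathbf 1_{\{n\ge1\}}\tilde E_j(x_1,x')\prod_{i=2}^n\tilde h_j(x_i)\Big\}.
\]
For $j=0$ take $A_n=0$ and let $P$ stay in place. By confinement, $\tilde h_j$, $\tilde E_j$ and $w_j$ have estimators with light cost that are bounded by twice the bounds in \eqref{eq:coef}. Estimating each factor independently gives
\[
|\widehat A_n|\le8\epsilon M^2(2M^2)^n=\frac\rho2(4\rho)^{-n}.
\]
By Lemma \ref{lem:branch}, the family $\varphi_j(x')$ is estimable. By Lemmata \ref{lem:alg} and \ref{lem:fun}, so is the expression in braces in \eqref{eq:ell}. To estimate $\ell(z)$, draw $j$ uniformly from $\{1,\dots,J\}$, estimate that expression, and multiply by $J/T\le1$.

If $T<m$, use a single block. The first bound in \eqref{eq:cplx} still holds, and $\ell=T^{-1}\Log Z_{0,T}$ is estimable by Lemma \ref{lem:fun}.
\end{proof}

\subsection{Results Associated to Algorithm \ref{alg:final}}\label{app:max}

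\begin{lem}\label{lem:max}
Let $s,\kappa>0$ be structural. Let $F$ be holomorphic and estimable on $\Theta_s$ and real on $\Theta$. Suppose that $\ts$ is at distance at least $r$ from the boundary of $\Theta$, and that $F(\ts)-F(\theta)\ge\kappa\|\theta-\ts\|^2$ on $\Theta$. Then $\ts$ is estimable.
\end{lem}

\begin{proof}
\emph{Constants.} An estimable function is bounded. By Cauchy's estimates, there is $K\ge1$ that bounds $F$ and the operator norms of its first three derivatives on $\Theta_{s/2}$. Put $M_0=s+K/\kappa$. Choose $\rho>0$ so small that
\begin{equation}\label{eq:rho}
16d_\theta\rho\le s,\qquad4M_0(16d_\theta\rho/s)^2\le\rho ,
\end{equation}
and then set $\delta=\min\{\rho,\ \kappa/K,\ \rho\kappa/(4K)\}$.

\emph{Localization.} The ball about $\ts$ of radius $\min\{r,\kappa\delta^2/(8K)\}$ lies in $\Theta$, and $F\ge F(\ts)-\kappa\delta^2/8$ on it. Outside the ball of radius $\delta/2$ we have $F\le F(\ts)-\kappa\delta^2/4$. The probability measure on $\Theta$ with density proportional to $e^{\beta F}$ therefore gives mass at most $Ce^{-\beta\kappa\delta^2/8}$ to $\{\|\theta-\ts\|>\delta/2\}$. Fix a structural $\beta$ for which this is at most $\delta/(2\operatorname{diam}\Theta)$. The point $\vartheta\in\Theta$ of \eqref{eq:gibbs} then satisfies $\|\vartheta-\ts\|\le\delta$. The denominator in \eqref{eq:gibbs} is at least $\operatorname{vol}(\Theta)e^{-\beta K}$. So $\vartheta$ is estimable by Lemmata \ref{lem:alg} and \ref{lem:fun}(i).

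\emph{The map $\Phi$.} The growth condition gives $\nabla F(\ts)=0$ and $-\nabla^2F(\ts)\succeq2\kappa I$. Since $K\delta\le\kappa$, it follows that $-\nabla^2F(\vartheta)\succeq\kappa I$. This matrix is estimable by Lemma \ref{lem:fun}(ii), and its determinant is at least $\kappa^{d_\theta}$. By Cramer's rule its inverse is estimable. Hence the map $\Phi$ of \eqref{eq:newton} is estimable on the polydisc $\max_i|v_i|\le s/4$. It is holomorphic on a neighbourhood of this polydisc, on which it satisfies
\[
|\Phi_i(v)|\le M_0,\qquad|\Phi_i(0)|\le K\delta/\kappa\le\rho/4,\qquad\nabla\Phi(0)=0 .
\]
The vector $u=\ts-\vartheta$ satisfies $u=\Phi(u)$ and $|u_i|\le\rho<s/4$.

\emph{Branching.} Write $\Phi_i(v)=\sum_k\Phi_{i,k}v^k$, the sum being over multi-indices. Let $P$ be uniform on $\{1,\dots,d_\theta\}$. For a tuple $(j_1,\dots,j_n)$, let $k$ be the multi-index that counts its entries, and put
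\[
A_n(i;j_1,\dots,j_n)=d_\theta^{\,n}\,\frac{k!}{n!}\,\Phi_{i,k}.
\]
Exactly $n!/k!$ tuples give the same $k$, so the identity $u=\Phi(u)$ is equation \eqref{eq:fix} for $i\mapsto u_i$.

It remains to verify \eqref{eq:small}. By confinement, $A_0=\Phi_i(0)$ has an estimator bounded by $\rho/2$. We take $\widehat A_1=0$. For $n\ge2$, Cauchy's formula gives $\Phi_{i,k}=\E[\Phi_i(\omega)\omega^{-k}]$, where the coordinates of $\omega$ are independent and uniform on the circle of radius $s/4$. By confinement, $\Phi_i(\omega)$ has an estimator bounded by $2M_0$. Using $k!\le n!$ and \eqref{eq:rho}, we obtain
\[
|\widehat A_n|\le2M_0(4d_\theta/s)^n=2M_0(16d_\theta\rho/s)^n(4\rho)^{-n}\le\frac\rho2(4\rho)^{-n}.
\]
By Lemma \ref{lem:branch}, $u$ is estimable. Hence so is $\ts=\vartheta+u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
(i) By Lemma \ref{lem:ell} and (A3), Lemma \ref{lem:max} applies to $F=\ell$ with $s=r_2$. So $\ts$ is estimable, with constants that do not depend on $T$. Take the real part of its estimator and apply Algorithm \ref{alg:conf} as in step 4 of Algorithm \ref{alg:final}. By Lemma \ref{lem:conf}, the output has mean $\ts$ and lies in $\Theta$. By Lemma \ref{lem:alg}(i), $\E[e^{cN}]\le2$ for a structural $c>0$. Markov's inequality gives the tail bound.

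(ii) Now count $T$ and a lower bound $\underline p>0$ for $p_{\ts}$ as structural. For $z\in\Theta_{r_1}$ put
\[
p_z=\E\Big[\frac{\nu_z(\xi_0)}{\lambda(\xi_0)}\prod_{k=1}^Tg_z(y_k|\xi_k)\,\frac{f_z(\xi_k|\xi_{k-1})}{\gamma_1(\xi_k-\xi_{k-1})}\Big],
\]
where $\xi_0\sim\lambda$ and the increments $\xi_k-\xi_{k-1}$ are independent with density $\gamma_1$. This extends the likelihood. It is holomorphic and estimable by (A2) and Lemmata \ref{lem:alg} and \ref{lem:dens}. With $D=\operatorname{diam}\Theta$, (A3) and concavity give
\[
p_{\ts}-p_\theta\ge\underline p\,\big(1-e^{-T\kappa\|\theta-\ts\|^2}\big)\ge\frac{\underline p\,(1-e^{-T\kappa D^2})}{D^2}\,\|\theta-\ts\|^2 .
\]
Apply Lemma \ref{lem:max} to $F(z)=p_z$ and conclude as in (i).
\end{proof}

\subsection{Proofs of Propositions \ref{prop:lower} and \ref{prop:weak}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
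In both parts take $\mu_\theta=0$, $\Sigma_\theta=I$, $\nu_\theta=\lambda$ and an observation density that does not depend on $x$. The choices below satisfy (A1), (A2) and (A4)(b).

(i) Let $\Theta=[1/8,7/8]$ and $g_\theta(y)=\theta^y(1-\theta)^{1-y}$ for $y\in\{0,1\}$. The class consists of the records whose mean $\bar y$ is in $[1/4,3/4]$. Then $\ts=\bar y$, and (A3) holds with $r=1/8$ and $\kappa=2$ by Pinsker's inequality.

Suppose that an algorithm has mean square error at most $\varepsilon^2$ and reads at most $n$ observations on average, on every record in the class. Draw the record i.i.d.\ from the Bernoulli law with mean $1/2+10\varepsilon$ or $1/2-10\varepsilon$. Guess the sign by comparing the output with $1/2$, and abandon the run if it attempts more than $20n$ reads. By Chebyshev's inequality, $\bar y$ is within $5\varepsilon$ of its mean, and so the record is in the class, except with probability $1/100$. On such a record, the error is at least $5\varepsilon$ with probability at most $1/25$, and the run is abandoned with probability at most $1/20$. The guess therefore fails with probability at most $1/10$ under either law. By Pinsker's inequality, the two laws of the run have relative entropy at least $2(4/5)^2$. Each new observation contributes at most $(20\varepsilon)^2/(2/9)=1800\varepsilon^2$. The chain rule gives $36000\,n\varepsilon^2\ge32/25$, which proves the claim.

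(ii) Let $\Theta=[-1,1]$ and $g_\theta(\pm1)=\frac18\exp(\pm\theta-\theta^4/4)$, with the remaining mass on the symbol $0$. The class consists of the records in $\{-1,1\}^T$ with $|\bar y|\le1/8$. Up to a constant, $\ell(\theta)=\bar y\theta-\theta^4/4$. This is strictly concave, and $\ts=\bar y^{1/3}\in[-1/2,1/2]$.

Fix a record with $\bar y=0$. Changing the sign of $y_k$ keeps it in the class and moves $\ts$ by $(2/T)^{1/3}$. Run the estimator on both records with the same random numbers. The outputs agree unless the run on the first record reads $y_k$, and they always differ by at most $2$. Unbiasedness gives $(2/T)^{1/3}\le2\,\PP(y_k\text{ is read})$. Now sum over $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
(i) Let $b=\sum_ib_i$ and draw $i$ with probability $b_i/b$. Apply Algorithm \ref{alg:conf} to $D_i$, with $\mathsf A$ the ball of radius $b_i$ about $0$ and $\eta=b_i$. Multiply the output by $b/b_i$. By Lemma \ref{lem:conf}, the result is bounded by $2b$ and has mean $\sum_i\E[D_i]=\ts$. A second application of Algorithm \ref{alg:conf}, as in step 4 of Algorithm \ref{alg:final}, makes it $\Theta$-valued. Both applications stop almost surely.

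(ii) The construction in the proof of Theorem \ref{thm:main}(ii) uses only (A1--2) to show that $p_z$ is holomorphic and has a bounded unbiased estimator. Cauchy's estimates then give a known Lipschitz constant $\Lambda$ for $p_\theta$ on $\Theta$.

Fix $i\ge1$ and perform the following stages for $n=i,i+1,\dots$. Take a finite grid in $\Theta$ that comes within $2^{-n}$ of every point. At each grid point compute an average $\widehat p$ of enough estimates that, with probability at least $1-2^{-i-n}$, all the errors are at most $\Lambda2^{-n}$. Call the stage \emph{accurate} in that event. Let $\mathsf S_n$ be the set of grid points at which $\widehat p\ge\max\widehat p-3\Lambda2^{-n}$. If $\operatorname{diam}\mathsf S_n\le2^{-i}$, stop and return a point $\vartheta_i$ of $\mathsf S_n$.

At an accurate stage, $\mathsf S_n$ contains the grid point nearest to $\ts$ and is contained in $\{\theta:p_\theta\ge p_{\ts}-6\Lambda2^{-n}\}$. The diameter of the latter set tends to zero, by compactness and uniqueness. By the Borel--Cantelli lemma, all but finitely many stages are accurate, so the procedure stops almost surely. All stages are accurate with probability at least $1-2^{-i}$. Hence $\E\|\vartheta_i-\ts\|\le(2+\operatorname{diam}\Theta)2^{-i}$. Apply (i) to $D_1=\vartheta_1$ and $D_i=\vartheta_i-\vartheta_{i-1}$ for $i\ge2$.
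\end{proof}

\end{document}
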